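\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\title{Long continuation paths to ham-sandwich cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A ham-sandwich cut of $d$ point sets in $\R^d$ can be computed by smoothing
the points and following a zero from a model problem to the given one. We
count the partitions of the points met along this path, when the bandwidth
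is small and the model is chosen independently of the points. For every
$d\ge2$, every regular model whose zero is a finite hyperplane, and every
$n=5,9,13,\ldots$, we construct $d$ well-separated sets of $n$ points for
which the path meets at least $((n+1)/2)^d$ partitions and turns at least
$n^d/4$ times. There are at most $2(en)^d$ partitions in all. A linear model
with independent normal entries does better. For $N=dn$ points in fixed
dimension, its worst expected count is $\Omega(N^{d-2}h_2(N))$ and
$O(h_d(N))$, with an extra factor $\log N$ in the upper bound when $d=2$.
Here $h_d$ is the extremal function of the halving-hyperplane problem. The
lower bound holds for every fixed distribution of linear or Gaussian models.
\end{abstract}

\section{Introduction}\label{sec:intro}
A topological existence proof often contains a path from a known object to
the desired one. The proof becomes a useful algorithm when this path is
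short. Musin~\cite{Musin} develops such a method for the Borsuk--Ulam
theorem. An odd map $f:S^d\to\R^d$ is joined to a model $g$ with one known
pair of zeros by
\begin{equation}\label{eq:homotopy}
 F(x,t)=(1-t)g(x)+tf(x),\qquad 0\le t\le1,
\end{equation}
and the known zero is followed to $t=1$. For ham-sandwich cuts of $N$ points,
each point is replaced by a Gaussian of small bandwidth $\sigma$. A step then
costs $O(N)$ in fixed dimension, so a bounded number of steps would give a
linear-time algorithm. No bound on that number in terms of $N$ is given
in~\cite{Musin}. We ask what bounds are possible, and how much can be gained
by changing the model.

\paragraph{Partitions met by the path.}
As the hyperplane moves, it divides the points in different ways. We count
these partitions for $d\ge2$ colors of odd size $n$, so that $N=dn$. In all
three results below the bandwidth is sufficiently small.
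\begin{enumerate}[leftmargin=*,itemsep=4pt,topsep=5pt]
\item \emph{A prescribed model.} Fix any regular model whose zero is a finite
hyperplane. For $n=5,9,13,\ldots$ there is an open set of inputs on which the
path meets at least $((n+1)/2)^d$ partitions and $t$ changes direction at
least $n^d/4$ times (Theorem~\ref{thm:fixed}). The worst number of partitions
is therefore $\Theta(n)^d$, with absolute constants. In fixed dimension the
path meets a positive fraction of all partitions. With five points of each
color it meets at least $3^d$.
\item \emph{A random linear model.} If the entries of the model are
independent standard normals, then for every input in general position the
expected count is $O(h_d(N))$ for fixed $d\ge3$ and $O(h_2(N)\log N)$ for
$d=2$ (Theorem~\ref{thm:upper}). The function $h_d$, defined in
Section~\ref{sec:random}, is the one studied in the halving-hyperplane
problem. By the known bounds on $h_d$, randomization saves a power of $N$.
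\item \emph{Other random models.} For every fixed distribution of linear or
Gaussian models, some inputs force $\Omega(N^{d-2}h_2(N))$ partitions with
any prescribed probability less than one (Theorem~\ref{thm:lower}). In the
plane this matches the upper bound up to a logarithm.
\end{enumerate}

\paragraph{Why a simple input can have a long path.}
The inputs in the first result are easy ones. Their colors are well
separated, so the cut is unique~\cite{SZ} and can be found in linear time in
fixed dimension~\cite{Bereg}. For a model consisting of Gaussian masses, we
put about half of each color on the line joining the center of its Gaussian
to a common apex. The equations then decouple in projective coordinates. They
say that $d$ points, each moving on its own zigzag, have a common height. A
suitable order of the peaks and valleys forces these points through every
combination of edges.

\paragraph{Relation to earlier work and scope.}
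Motion at a common height is the mountain-climbing problem~\cite{Whittaker},
and it is known that two climbers may need quadratically many
turns~\cite{GPY}. We borrow this idea. Unweighted points prescribe the ratio
of each peak to the next valley, and our order of heights is designed to
respect that constraint. Long paths for pivoting methods go back to Klee and
Minty~\cite{KM}; see~\cite{SvS,GPS} for equilibrium computation. Finding a
ham-sandwich cut is PPA-complete when the dimension is part of the
input~\cite{FG}. The bounds here concern one method, but they are
unconditional and apply in each fixed dimension.

Estimating an average number of pivots by geometric probability is
classical~\cite{Smale,Renegar}. Lo, Matou\v sek and Steiger~\cite{LMS} used
levels of arrangements to compute a cut in time $O(N^{d-1})$. The factor
$N^{d-2}$ in our lower bound parallels the standard lifting of halving lines
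to higher dimensions, used in~\cite{Toth}. Here the additional task is to
force a single path through the resulting partitions.

Our lower bounds do not cover models computed from the input, such as those
of~\cite[Theorems~4.2 and~5.3]{Musin}. They also do not exclude that a run
with a large bandwidth already yields the exact cut.

Section~\ref{sec:paths} fixes the notation. Section~\ref{sec:fixed} treats a
prescribed model and the number of steps, and Section~\ref{sec:random} treats
random models.

\section{Smoothed point sets and zero paths}\label{sec:paths}
We use the test map of~\cite[Section~5.3]{Musin} and record two elementary
facts about it.

Throughout, $d\ge2$, $n\ge3$ is odd, and $N=dn$. A \emph{configuration}
consists of disjoint $n$-point sets $P_1,\ldots,P_d\subset\R^d$ whose union
$P$ is in general position: no hyperplane contains $d+1$ of its points. It is
\emph{well separated} if every proper nonempty collection of colors can be
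strictly separated from the other colors by a hyperplane.

A point $x=(a,w)\in S^d$ describes the half-space
$H^+(x)=\{p:w\cdot p\ge a\}$. Its boundary is a finite hyperplane unless $x$
is one of the two poles $w=0$. With $s_p(x)=(w\cdot p-a)/\|w\|$ and the
standard normal distribution function $\Phi$, the target is
\[
 f_i(x)=\frac1n\sum_{p\in P_i}\Phi(s_p(x)/\sigma)-\frac12 .
\]
It extends smoothly to the poles, where it has zero derivative and the values
$\pm\frac12\one$, with $\one=(1,\ldots,1)$.

A \emph{model} is a continuous odd map $g:S^d\to\R^d$ with exactly one pair
of zeros. It is \emph{regular} if it is $C^1$ and its derivative is
invertible at these zeros. The examples in~\cite{Musin} are the \emph{linear
models} $g(x)=Gx$, where $G$ has rank $d$, and the \emph{Gaussian models}
$g_i(x)=\Phi(s_{c_i}(x))-\frac12$, where $c_1,\ldots,c_d$ are affinely
independent.

A \emph{continuation path} is a continuous path in the zero set
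of~\eqref{eq:homotopy} from $t=0$ to $t=1$. It has \emph{at least $r$ turns}
if it contains $r+2$ points, in order, for which the successive differences
of $t$ alternate in sign. The \emph{partition} at $(x,t)$ is the set
$P\cap H^+(x)$. The total number of partitions is~\cite{Cover}
\begin{equation}\label{eq:all}
 2\sum_{j=0}^d\binom{N-1}{j}\le2(en)^d .
\end{equation}
The \emph{imbalance} of a finite set is the number of its points in $H^+(x)$
minus the number outside. Write $\Delta_i(x)$ for the imbalance of $P_i$.

\begin{lemma}[Counts and smooth masses]\label{lem:counts}
For every configuration and all sufficiently small $\sigma$,
\begin{equation}\label{eq:counts}
 \|2nf(x)-\Delta(x)\|_\infty\le d+1\qquad(x\in S^d).
\end{equation}
The threshold for $\sigma$ is locally uniform in the configuration.
\end{lemma}
\begin{proof}
A point $p$ contributes $2\Phi(-|s_p|/\sigma)\le1$ to the error. General
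position gives a locally uniform $r_*>0$ such that every hyperplane has at
most $d$ points within distance $r_*$. The other points of a color contribute
at most $2n\Phi(-r_*/\sigma)$, which is at most $1$ for small $\sigma$.
\end{proof}

This estimate and the later ones hold equally for open half-spaces. In
proving lower bounds we may therefore replace a path by its antipode. Those
bounds concern every continuation path and need no rank assumption. The next
lemma shows that they apply to actual regular arcs.

\begin{lemma}[Generic regularity]\label{lem:regular}
For a linear or Gaussian model and a fixed $\sigma$, the zero component
through a model zero is a regular arc ending at $t=1$ for almost every
configuration. For a fixed configuration and small $\sigma$, the same holds
for almost every linear model.
\end{lemma}
\begin{proof}
By~\cite[Theorem~2.2]{Musin} it suffices that the zeros of $f$ be regular and
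that $DF$ be onto at all zeros with $0<t<1$. For $t>0$ and a finite
hyperplane, moving a point of $P_i$ in the normal direction changes only
$F_i$, with nonzero derivative. Sard's theorem gives both conditions away
from the poles. A Gaussian model gives no zero at a pole. For a linear model,
a zero at a pole $x$ has $F_t=-Gx/t$, so the image of $DF$ is
$G(x^\perp)+\R Gx=\R^d$. For the second assertion, the zeros of $f$ are
regular for small $\sigma$ by~\cite[Theorem~5.7]{Musin}, and Sard's theorem
applies on $t<1$ with $G$ as the parameter.
\end{proof}

\section{A prescribed model}\label{sec:fixed}
We first construct a long polygonal line, then identify it with the zero set
of a limiting homotopy, and finally realize that homotopy by points.

\begin{thm}[Long paths from a prescribed model]\label{thm:fixed}
Let $g$ be a regular model whose zero is a finite hyperplane, and let $n\ge5$
with $n\equiv1\pmod4$. There are a nonempty open set $\mathcal U$ of
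well-separated configurations and $\sigma_0>0$ with the following property.
For $P\in\mathcal U$ and $0<\sigma<\sigma_0$, every continuation path meets
at least $((n+1)/2)^d$ partitions and has at least $n^d/4$ turns.
\end{thm}

\subsection{Zigzags at a common height}
Put $M=(n-1)/2$, an even number. Let $k^*=k$ for $2\le k\le M$, and let
$1^*=M+1$. For $1\le i\le d$ and $1\le k\le M$ define
\[
 U_{ik}=1+\frac1{n^3}\Bigl(k^*+\frac{(-1)^k\,i}{2d+1}\Bigr),\qquad
 V_{ik}=\frac{n-2k}{n-2k+2}\,U_{ik},\qquad
 \beta_{ik}=\frac{n-2k+2}{U_{ik}} .
\]
We have $1<U_{ik}<1+n^{-2}$. Hence $0<V_{ik}<1$ and
$\beta_{i1}>\cdots>\beta_{iM}>1$. Call the $U_{ik}$ \emph{peaks}, the
$V_{ik}$ \emph{valleys}, and $k$ their \emph{block}. The fraction in $V_{ik}$
decreases by a factor greater than $1+4n^{-2}$ from one block to the next.
Thus all these heights are distinct, and they are ordered as follows.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=4pt]
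\item From lowest to highest, the blocks of peaks are $2,3,\ldots,M,1$.
\item From highest to lowest, the blocks of valleys are $1,2,\ldots,M$.
\item Within block $k$, both peaks and valleys increase with $i$ for even $k$
and decrease with $i$ for odd $k$.
\end{enumerate}
Let $\Sgn s=\{\sgn s\}$ for $s\ne0$ and $\Sgn0=[-1,1]$. Set
\[
 L_i=\Bigl\{(v,\mu)\in\R^2:\ v\in M+1+\sum_{k=1}^M\Sgn(v-\beta_{ik}\mu)\Bigr\}.
\]
On this set $1\le v\le n$. It is a simple polygonal line with the $n$ edges
\begin{align}
 v&=n-2k,& V_{ik}&\le\mu\le U_{i,k+1}&&(0\le k\le M),\label{eq:free}\\
 v&=\beta_{ik}\mu,& V_{ik}&\le\mu\le U_{ik}&&(1\le k\le M),\label{eq:wall}
\end{align}
where $V_{i0}=-\infty$ and $U_{i,M+1}=+\infty$. We call $\mu$ the
\emph{height}. The corners have heights $U_{i1},V_{i1},\ldots,U_{iM},V_{iM}$
in this order, and every edge crosses the height $1$.

\begin{lemma}[All combinations of edges]\label{lem:line}
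The set
\[
 \Gamma=\{(v,\mu)\in\R^d\times\R:\ (v_i,\mu)\in L_i\text{ for all }i\}
\]
is a single simple polygonal line. It has $n^d$ edges, one for each choice of
an edge of every $L_i$. Its ends are the rays $v=n\one$, $\mu\to-\infty$, and
$v=\one$, $\mu\to+\infty$. At least $n^d/4$ of its corners project to
interior points of edges of $L_1$.
\end{lemma}
\begin{proof}
A tuple of edges gives a segment or ray in $\Gamma$. Its heights run from the
highest of the $d$ lower ends to the lowest of the $d$ upper ends. Since
corner heights are distinct, exactly one $L_i$ is at a corner at each finite
endpoint. The segment meets exactly one other segment there, obtained by
replacing the edge of $L_i$ by its neighbor. Only the tuple of first edges
and the tuple of last edges give rays. It remains to prove that the adjacency
graph on tuples is connected. This graph depends only on the $d$ sequences of
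corner heights.

Suppose that the lowest of all peaks and the highest of all valleys are the
ends of one edge $e$. Let $e'$ share the peak with $e$, and let $e''$ share
the valley. For any choice of edges on the other lines, the tuples containing
$e',e,e''$ are consecutive. Contract each such triple. Its remaining
adjacencies are determined by the lower end of $e'$ and the upper end of
$e''$. The contracted graph is therefore the graph of the sequences with this
peak and this valley deleted. It is connected exactly when the original graph
is.

We can delete all corners in this way. For $k=1,\ldots,M-1$ delete the pairs
$V_{ik},U_{i,k+1}$, in the order $i=1,\ldots,d$ when $k$ is odd and in the
opposite order when $k$ is even. By (a)--(c), each pair consists of the
highest remaining valley and the lowest remaining peak. Now only $U_{i1}$ and
$V_{iM}$ remain in the $i$th sequence. Since $M$ is even, these pairs can be
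deleted in the order $i=d,\ldots,1$. The final graph has one vertex, which
proves connectedness.

For the last assertion, group the edges of each line by the block of their
lower ends. There are $M$ groups of size two and one group, with end
$-\infty$, of size one. So $n^2-4M-1=4M^2$ pairs of an edge of $L_1$ and an
edge of $L_2$ lie in different groups. In half of them the edge of $L_2$ has
the higher lower end. This gives $2M^2n^{d-2}$ edges of $\Gamma$ whose lower
end is a corner not coming from $L_1$. The same count holds for upper ends.
Each corner is an end of two edges, so there are at least
$2M^2n^{d-2}\ge n^d/4$ such corners.
\end{proof}

\begin{example}
Let $d=2$ and $n=5$, and number the edges $0,\ldots,4$ along each line. Then
$U_{12}<U_{22}<U_{21}<U_{11}$ and $V_{11}>V_{21}>V_{22}>V_{12}$. The line
$\Gamma$ passes the pairs of edges in the order
\begin{gather*}
 00,\ 01,\ 02,\ 03,\ 04,\ 14,\ 24,\ 34,\ 33,\ 23,\ 13,\ 12,\ 22,\\
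 32,\ 31,\ 21,\ 11,\ 10,\ 20,\ 30,\ 40,\ 41,\ 42,\ 43,\ 44.
\end{gather*}
\end{example}

\subsection{The limiting homotopy}
In the limit the model is the identity of $\R^d$, and each input point is
represented by the sign of an affine function. Fix $\omega\in\{-1,1\}$ and
$\kappa>2$, and put
\begin{equation}\label{eq:forms}
 \ell(y)=\omega(1+\kappa y_1),\qquad
 \pi_{ik}(y)=\beta_{ik}\ell(y)-y_i\quad(1\le k\le M).
\end{equation}
Let $Z$ be the set of $(y,\lambda)\in\R^d\times[0,\infty)$ such that
\begin{equation}\label{eq:limit}
 0\in y_i+\lambda\Bigl(M+1+\sum_{k=1}^M\Sgn\pi_{ik}(y)\Bigr)
 \qquad(1\le i\le d).
\end{equation}

\begin{lemma}[The limiting zero set]\label{lem:limit}
The set $Z$ is a simple curve starting at the origin. Along it $\lambda$ is
piecewise strictly monotone, has at least $n^d/4$ interior local extrema, and
finally increases to infinity. It contains $(M+1)^d$ points with $\lambda>0$
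at which all $\pi_{ik}$ are nonzero and have pairwise different sign
patterns.
\end{lemma}
\begin{proof}
If $\lambda=0$ then $y=0$. For $\lambda>0$ put $v=-y/\lambda$ and
$\mu=-\ell(y)/\lambda$. Then
\begin{equation}\label{eq:projective}
 \pi_{ik}(y)=\lambda(v_i-\beta_{ik}\mu),\qquad
 \lambda^{-1}=\kappa v_1-\omega\mu .
\end{equation}
This projective change of coordinates maps $Z\cap\{\lambda>0\}$
homeomorphically onto $\Gamma\cap\{\kappa v_1>\omega\mu\}$. The inequality
holds on $\Gamma$ whenever $|\mu|\le2$. It therefore removes only a tail of
one of the two rays. As that tail is approached, $\lambda\to\infty$. Along
the other ray $(y,\lambda)$ tends to the origin.

On each edge of $L_1$, formulas \eqref{eq:free}, \eqref{eq:wall} and
\eqref{eq:projective} express $\lambda^{-1}$ as an affine function of $\mu$.
Its slope is $-\omega$ or $\kappa\beta_{1k}-\omega$, and is nonzero. Hence
$\lambda$ is strictly monotone on every edge of $\Gamma$. At a corner
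projecting to the interior of an edge of $L_1$, the same affine function
applies on both sides while $\mu$ reverses direction. So $\lambda$ has an
extremum there, and Lemma~\ref{lem:line} counts these corners.

Finally choose an edge~\eqref{eq:free} of each $L_i$, with index
$k_i\in\{0,\ldots,M\}$, and take the point of height $1$. There
$\pi_{ik}<0$ for $k\le k_i$ and $\pi_{ik}>0$ for $k>k_i$.
\end{proof}

\subsection{Realization by points}
We place all points close to the zero hyperplane of the model. Only the
derivative of the model then matters.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Choose Cartesian coordinates in which a zero of $g$ is the half-space
$p_d\ge0$. Nearby half-spaces have the form
\[
 p_d+\xi_0+\xi_1p_1+\cdots+\xi_{d-1}p_{d-1}\ge0,\qquad\xi\in\R^d .
\]
In this chart $g=A\xi+o(\|\xi\|)$ with $A$ invertible. Let $\nu\ne0$ be the
column of $A$ belonging to $\xi_0$. Renumber the colors, together with the
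components of $g$, so that $\nu_1\ne0$. In~\eqref{eq:forms} take
$\omega=\sgn\nu_1$ and $\kappa>2$ with $\kappa|\nu_1|>\|\nu\|_\infty$.

On $Z$ mark the $(M+1)^d$ points of Lemma~\ref{lem:limit}, all interior local
extrema of $\lambda$, and one further point after all of these. Choose
$\Lambda$ larger than $\lambda$ at every mark, and put
\[
 X=\{(y,\lambda):\ \|y\|_\infty\le n\Lambda+1,\ 0\le\lambda\le\Lambda\}.
\]
Since $\|y\|_\infty\le n\lambda$ on $Z$, the set $Z\cap X$ is a simple arc
$\gamma:[0,1]\to X$ which avoids the side faces of $X$. It starts at the
origin, and only $\gamma(1)$ has $\lambda=\Lambda$. For $M<k\le n$ define
$\pi_{ik}(y)=\ell(y)-y_i+T+k$, with $T$ so large that these $M+1$ functions
are positive on $X$.

Each of the functions $\pi_{ik}$, $1\le k\le n$, has the form $b_0+b\cdot y$,
where $b\cdot y=\beta\omega\kappa y_1-y_i$ with $\beta\ge1$. Thus
$b\cdot\nu=\beta\kappa|\nu_1|-\nu_i>0$. For $\varepsilon>0$ define a point
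$p=p^{ik}$ of color $i$ by
\[
 (1,p_1,\ldots,p_{d-1})=\frac{A^Tb}{b\cdot\nu},\qquad
 p_d=\frac{\varepsilon b_0}{b\cdot\nu}.
\]
With $y=A\xi/\varepsilon$ this gives
\begin{equation}\label{eq:side}
 p_d+\xi_0+\xi_1p_1+\cdots+\xi_{d-1}p_{d-1}
 =\frac{\varepsilon\,\pi_{ik}(y)}{b\cdot\nu}.
\end{equation}
Let $\mathcal U$ consist of the configurations obtained by moving each point
by less than $\varepsilon^2$, and put $\sigma_0=\varepsilon^2$. We show that
these choices work for small $\varepsilon$.

The linear parts $\beta\omega\kappa y_1-y_i$ can be given any signs depending
only on the color: choose $y_1=\pm1$, and then choose the other $y_i$ large
with suitable signs. These linear parts are positive multiples of the values
of one affine function at the points $(p_1,\ldots,p_{d-1})$, which do not
depend on $\varepsilon$. Hence the configurations in $\mathcal U$ are well
separated for small $\varepsilon$.

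Put $\lambda=t/(2n\varepsilon(1-t))$. In $X$ the equation $F=0$ becomes
\[
 \varepsilon^{-1}g_i+\lambda\sum_{p\in P_i}\bigl(2\Phi(s_p/\sigma)-1\bigr)=0
 \qquad(1\le i\le d).
\]
Consider a convergent sequence of solutions in $X$ with $\varepsilon\to0$,
$P\in\mathcal U$ and $\sigma<\varepsilon^2$. The first term tends to $y_i$.
By~\eqref{eq:side}, $s_p/\varepsilon$ tends to a positive multiple of
$\pi_{ik}(y)$. So every limit of the corresponding summand belongs to
$\Sgn\pi_{ik}(y)$, and the limit point satisfies~\eqref{eq:limit}. By
compactness, the zeros in $X$ lie in any prescribed neighborhood of $\gamma$
once $\varepsilon$ is small.

Now take a continuation path, starting without loss of generality at the
origin of $X$. It must leave $X$ and cannot reach a side face. It therefore
stays in $X$ until it first reaches $\lambda=\Lambda$, which happens near
$\gamma(1)$. Extend $\gamma^{-1}$ to a continuous function $\tau:X\to[0,1]$.
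Along this part of the path, $\tau$ passes from $0$ to a value near $1$. It
takes the parameter values of all marks, and the first times at which it does
so occur in order. By uniform continuity, every $q\in X$ near the arc is near
$\gamma(\tau(q))$. The path thus passes arbitrarily close to all marks in
order. For small $\varepsilon$ this preserves the strict alternation of
$\lambda$, and hence of $t$. By~\eqref{eq:side} it also gives $(M+1)^d$
different partitions.
\end{proof}

\subsection{The number of steps}
A predictor--corrector step is justified by a bound on the change of the
derivative. For instance, the tube test of~\cite[Section~3.1]{Musin} implies
$\|DF(q)-DF(q_0)\|\le\frac12\|DF(q_0)\|$ on the step, where $q_0$ is its base
point. The same inequality follows from the pseudo-arclength analogue, which
bounds the change of $DF$ by half its smallest singular value. In both cases
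$\|DF\|$ varies by a bounded factor within a step.

\begin{cor}[Step count]\label{cor:steps}
Fix $C\ge1$. In Theorem~\ref{thm:fixed} one can choose $\sigma_0$ so that no
continuation path can be divided into fewer than $((n+1)/2)^d$ subpaths on
each of which $\max\|DF\|\le C\min\|DF\|$.
\end{cor}
\begin{proof}
Keep $\varepsilon$ fixed and let $\sigma\to0$. At the $(M+1)^d$ places found
above, all points stay a fixed distance from the hyperplane, so $\|DF\|$ is
bounded there. Between two such places some point of some $P_i$ lies on the
hyperplane. Since all $\pi_{ik}(0)$ are nonzero, this happens away from the
origin of $X$, with $t$ bounded below. All summands of
$\partial f_i/\partial\xi_0$ are positive, and one of them has order
$\sigma^{-1}$. Hence $\|DF\|\to\infty$ there. For small $\sigma$, no subpath
can contain two of the places.
\end{proof}

In fixed dimension, tracking with such steps and summing over the points at
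each step costs $\Omega(N^{d+1})$ on these inputs. This is the cost of
testing every hyperplane through one point of each color.

\section{Random models and halving hyperplanes}\label{sec:random}
The preceding inputs were fitted to one model. We now fix the input first and
choose the model at random. The dimension is fixed in this section.

A \emph{$j$-facet} of a set in general position in $\R^d$ is an oriented
hyperplane through $d$ of its points with exactly $j$ points strictly on the
positive side. Let $h_d(N)$ be the largest number of $j$-facets, over all $j$
and all such sets of at most $N$ points. Averaging over $j$ gives
$h_d(N)=\Omega(N^{d-1})$. Adding at most $N$ distant points turns at least
half of the $j$-facets into halving hyperplanes, so the known bounds for
halving hyperplanes apply to $h_d$; see~\cite[Chapter~11]{Matousek}.

\subsection{An upper bound}
At a zero, the vectors $g(x)$ and $f(x)$ are parallel. This is unlikely in a
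small region where the direction of $f$ is almost constant. That direction
can change quickly only near halving hyperplanes.

\begin{thm}[A random linear model]\label{thm:upper}
Let $g(x)=Gx$, where the entries of $G$ are independent standard normals. For
every configuration and every $\sigma$ satisfying~\eqref{eq:counts}, the
expected number of partitions met by the whole zero set of $F$ is at most
$C_dh_d(N)$ if $d\ge3$, and at most $C_2h_2(N)\log N$ if $d=2$.
\end{thm}
\begin{proof}
Constants in this proof depend only on $d$. Project $S^d$ radially onto the
boundary of $[-1,1]^{d+1}$. At a zero of $F$, either $f(x)=0$ or
$Gx\in\R f(x)$. The $N$ hyperplanes $w\cdot p=a$ divide $\R^{d+1}$ into
conical cells, one for each partition. Every $x$ lies in the closed cell of
its partition. Write $\Delta(\mathcal C)$ for the imbalance vector of a
closed cell $\mathcal C$. Its entries are odd integers.

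Let $k\le2n$ be a power of two, and consider the cells with
$k/2<\|\Delta(\mathcal C)\|_\infty\le k$. Divide each facet of the cube into
$k^d$ closed boxes of side $2/k$. We count the pairs of such a cell
$\mathcal C$ and a box $\mathcal B$ meeting it. The polytope
$\mathcal C\cap\mathcal B$ has a vertex, determined within the facet by $j$
grid hyperplanes and $d-j$ hyperplanes of the arrangement. For $j\ge1$ there
are $O(k^jN^{d-j})=O(kN^{d-1})$ such points. For $j=0$ the vertex is an
$l$-facet of $P$ with $|l-N/2|\le dk/2+d$, and there are $O(kh_d(N))$ of
these. By general position each point belongs to at most $2^d$ closed cells,
and it belongs to $O(1)$ boxes. The number of pairs is therefore
$O(kh_d(N))$.

Fix a pair, and suppose that a zero has $x\in\mathcal B$ and the partition of
$\mathcal C$. Let $k$ exceed a sufficiently large constant.
By~\eqref{eq:counts}, $f(x)$ is nonzero and makes an angle $O(1/k)$ with
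$\Delta(\mathcal C)$. Let $e$ be the unit vector toward the center of
$\mathcal B$, and let $\Pi$ project onto $\Delta(\mathcal C)^\perp$. Then
\[
 \|\Pi Ge\|\le C\|G\|_F/k ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. The vector $Y=\Pi Ge$ is standard
normal in dimension $d-1$. In suitable orthonormal bases it consists of $d-1$
entries of $G$. Let $\rho$ be the norm of the other entries, which is
independent of $Y$. Since $\|G\|_F\le\|Y\|+\rho$, for $k\ge2C$ we get
$\|Y\|\le2C\rho/k$. This event has probability
$O(k^{1-d}\,\mathbb E\rho^{d-1})=O(k^{1-d})$. For bounded $k$ the same bound
is trivial.

The cells belonging to $k$ thus contribute $O(k^{2-d}h_d(N))$ to the
expectation. Summation over powers of two proves the theorem.
\end{proof}

\subsection{A lower bound}
A random model cannot be matched as precisely as in Section~\ref{sec:fixed}.
We use $d-2$ zigzags whose heights differ by large constant factors. They
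force the remaining two colors to traverse a planar median level many times.

\begin{thm}[Long paths for random models]\label{thm:lower}
Let $g$ be a random model with a fixed Borel distribution. Suppose that, for
some fixed finite hyperplane $x^*$, the coordinates of $g(x^*)$ are almost
surely nonzero and distinct. For every $\delta>0$ there is $c>0$ with the
following property. For each sufficiently large odd $n$ there are a nonempty
open set $\mathcal U$ of configurations and $\sigma_0>0$ such that, for
$P\in\mathcal U$ and $0<\sigma<\sigma_0$, with probability at least
$1-\delta$ every continuation path meets at least $cN^{d-2}h_2(N)$
partitions.
\end{thm}

Every distribution of linear or Gaussian models satisfies the hypothesis.
Each such model has nonzero distinct coordinates almost everywhere on $S^d$,
so Fubini's theorem supplies $x^*$.

\begin{proof}
\emph{Constants.}
Choose Cartesian coordinates with $H^+(x^*)=\{p_d\ge0\}$. Describe finite
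hyperplanes by a unit normal $u$ and an offset $a$. For $v\in\R^d$ put
\[
 \widetilde v=\bigl(v_1,\ldots,v_{d-2},(v_{d-1}-v_d)/2\bigr)\in\R^{d-1}.
\]
By continuity there are $R\ge1$ and $0<r\le1$ such that, with probability at
least $1-\delta$,
\begin{equation}\label{eq:good}
 \|g\|_\infty\le R\quad\text{and}\quad\min_i|\widetilde g_i|\ge1/R
 \qquad\text{whenever }|a|\le r,\ \max_{i<d}|u_i|\le ru_d .
\end{equation}
We construct inputs that work for all models satisfying~\eqref{eq:good}. Use
the slopes $z_i=u_i/(ru_d)$, $i<d$. Put $E=2d+3$, and choose an odd integer
$B\ge4ER^2$. Then
\begin{equation}\label{eq:B}
 R^2(B^k+E)+E<B^{k+1}\qquad(k\ge0).
\end{equation}
Finally put $K=3B^{2d}$ and $m=\lfloor n/(3K)\rfloor$.

\emph{The planar set.}
In the plane spanned by $e_{d-1},e_d$, take a set $Q_0$ of at most $m$ points
with $h_2(m)$ $j$-facets. After a rotation, at least half of them have their
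positive side above. Order the points by decreasing value of
$rzq_{d-1}+q_d$, where $z$ is a real parameter. When the order is strict, let
$S(z)$ be the set of the first $j$ points and let $q(z)$ be the next point.
The pair $(S,q)$ changes at the slope of each of these $j$-facets, and their
slopes are distinct. No pair recurs, since the slopes giving it form an
interval.

A shear and a horizontal dilation act on the slopes by an arbitrary
increasing affine map. We may thus choose $\lfloor h_2(m)/4\rfloor$
\emph{test slopes} in each of $(-\frac12,0)$ and $(0,\frac12)$, with strict
orders and pairwise different pairs $(S,q)$ within each interval. Let
$\alpha>0$ be smaller than all their absolute values.

Take $K$ copies of each point of $Q_0$, and call them its \emph{cluster}. Add
copies of a point that is first, and of a point that is last, for all
$|z|\le1$. Choose their numbers so that the resulting multiset $Q$ has
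$n-B^{2d}$ points, and the numbers of points before and after the $(j+1)$st
cluster differ by at most one. This is possible because $n-B^{2d}\ge2Km$.

\emph{The zigzags.}
Choose odd step functions $\zeta_1,\ldots,\zeta_{d-1}$ whose jumps have size
$\pm2$ and lie in $[-\frac34,\frac34]$. The function $\zeta_{d-1}$ is
nondecreasing, has $B^{2d}$ jumps, and equals $B^d$ on $[\alpha,\frac12]$.
For $i\le d-2$ the function $\zeta_i$ has $n$ jumps. On the positive axis it
first rises from $1$ to $B^{2d-i}$. It then falls to $B^i$ and returns to
$B^{2d-i}$, and does so $m$ times. All remaining jumps are upward. Since
$(m+1)B^{2d}\le(n-1)/2$, there are enough jumps, and $\zeta_i(1)\ge B^{2d}$
for every $i$. For $i\le d-2$ let $I_{i1},\ldots,I_{im}$ be closed intervals
on which the successive falls take place, with end values $B^{2d-i}$ and
$B^i$.

Write $\zeta_i(z)=\sum_l\epsilon_l\sgn(z-\theta_l)$ with $\epsilon_l=\pm1$,
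and let $T_i$ consist of the points $\epsilon_l(e_i-r\theta_le_d)$. For $a=0$
and $u_d>0$, the $l$th point lies on the side
$\epsilon_l\sgn(z_i-\theta_l)$. Let
\[
 W=\{|a|\le\eta,\ \max_{i<d}|u_i|\le ru_d\},\qquad 0<\eta<r/(8\sqrt d).
\]
Choose $\eta$ so small that this formula for the side remains true on $W$ for
all but at most one $l$, even after each point is moved by less than $\eta$.
Require the same of $-T_{d-1}$, with opposite signs.

\emph{The configuration.}
Scale $Q$ into the ball of radius $\eta/2$ about the origin, and perturb it
slightly into general position. Keep the order of the clusters and of the
first and last points strict for all normals in $W$ whose $z_{d-1}$ is a test
slope. Let $Q'$ be a copy so close to $Q$ that no hyperplane separates more
than $d$ points from their copies. Put
\[
 P_i=T_i\quad(i\le d-2),\qquad P_{d-1}=Q'\cup T_{d-1},\qquad
 P_d=Q\cup(-T_{d-1}).
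\]
Each color has $n$ points. All the stated conditions survive small
perturbations. We obtain an open set $\mathcal U$ of configurations, and we
may assume that~\eqref{eq:counts} holds on it for $\sigma<\sigma_0$.

The imbalances of $Q$ and $Q'$ differ by at most $2d$. Hence
$|\widetilde\Delta_i-\zeta_i(z_i)|\le d+2$ on $W$. A zero of $F$ over $W$ has
$t>0$ by~\eqref{eq:good}, and it satisfies $2nf=-\mu g$ with
$\mu=2n(1-t)/t$. Together with~\eqref{eq:counts} this gives
\begin{equation}\label{eq:height}
 \mu/R-E\le|\zeta_i(z_i)|\le R\mu+E\qquad(1\le i\le d-1).
\end{equation}

Outside the interior of $W\cup(-W)$ we claim that
\begin{equation}\label{eq:outside}
 \|2nf\|_\infty\ge B^{2d}-E>0 .
\end{equation}
If $|a|\ge\eta$, or at a pole, all of $Q$ is on one side, and
$|\Delta_d|\ge n-2B^{2d}\ge B^{2d}$. Otherwise choose $i<d$ with $|u_i|$
largest. Then $|u_i|\ge r|u_d|$ and $|u_i|\ge r/\sqrt d$. Every number
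$u_i-r\theta_lu_d$ has the sign of $u_i$ and absolute value at least
$r/(4\sqrt d)>2\eta$. Thus $|\widetilde\Delta_i|\ge\zeta_i(1)-d$. In both
cases \eqref{eq:counts} gives~\eqref{eq:outside}.

\emph{The path.}
For $0\le i\le d-2$, call a path of zeros over $W$ an \emph{$i$-sweep} if one
of its ends has $\mu\ge(B^{2d-i}-E)/R$ and the other has $\mu\le R(B^i+E)$.
By~\eqref{eq:outside}, a continuation path or its antipode ends in $W$, with
$\mu=0$. It starts outside $W$. Its part after the last visit to $\partial W$
is a $0$-sweep, again by~\eqref{eq:outside}.

Let $1\le i\le d-1$. By~\eqref{eq:B} and~\eqref{eq:height}, an $(i-1)$-sweep
has
\begin{equation}\label{eq:ends}
 |\zeta_i(z_i)|>B^{2d-i}\ \text{at one end},\qquad
 |\zeta_i(z_i)|<B^i\ \text{at the other}.
\end{equation}
For $i\le d-2$ this means that $|z_i|$ crosses every interval $I_{il}$. For
each $l$ there is a subpath on which $|z_i|$ stays in $I_{il}$ and joins its
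ends. By~\eqref{eq:height} that subpath is an $i$-sweep. By induction, for
each of the $m^{d-2}$ tuples $(l_1,\ldots,l_{d-2})$ there is a $(d-2)$-sweep
on which $|z_i|\in I_{il_i}$ for all $i\le d-2$. Sweeps with different tuples
have no partition in common. Indeed, for some $i$ at least three jumps of
$\zeta_i$ lie between their values of $z_i$, and the formula for the side
fails for at most one point at each of the two hyperplanes.

By~\eqref{eq:ends} with $i=d-1$, on each of these sweeps $z_{d-1}$ crosses
$[\alpha,\frac12]$ or $[-\frac12,-\alpha]$. It therefore takes
$\lfloor h_2(m)/4\rfloor$ test values. At a test value,
\eqref{eq:height} gives $\mu\le R(B^d+E)$, whence
$|\Delta_d|\le R\mu+d+1<B^{d+1}$. The imbalance of $Q$ then has absolute
value less than $2B^{2d}\le K-1$. A half-space containing all or none of the
cluster of $q(z_{d-1})$ would give at least $K-1$. So this cluster is split,
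the earlier clusters lie in $H^+$, and the later ones lie outside. The
partition determines $(S,q)$. Altogether the path meets at least
$m^{d-2}\lfloor h_2(m)/4\rfloor$ partitions.

It remains to compare $h_2(m)$ with $h_2(N)$. Under duality, the $j$-facets
of a planar set become vertices on two levels of a line arrangement. By the
cutting lemma~\cite[Section~4.5]{Matousek}, the plane can be divided into
$O((N/m)^2)=O(1)$ possibly unbounded triangles, each with interior crossed by
at most $m$ of the lines. Their boundaries contain $O(N)$ vertices. Inside a
triangle, a level is a level of the lines crossing it. Hence
$h_2(N)=O(h_2(m)+N)=O(h_2(m))$.
\end{proof}

\subsection{Complexity in the number of points}
Let $\mathcal E_d(N)$ be the supremum, over configurations, of the upper
limit as $\sigma\to0$ of the expected number of partitions met by the
selected arc, for the random model of Theorem~\ref{thm:upper}. The arc exists
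almost surely by Lemma~\ref{lem:regular}.

\begin{cor}[Expected complexity]\label{cor:expected}
For each $d\ge2$ there are $c,C,\varepsilon_d>0$ such that, for large odd $n$
and $N=dn$,
\[
 N^{d-1}e^{c\sqrt{\log N}}\le\mathcal E_d(N)\le N^{d-\varepsilon_d}.
\]
In the plane, $c\,h_2(N)\le\mathcal E_2(N)\le C\,h_2(N)\log N$.
\end{cor}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}, with $\delta=1/2$.
T\'oth~\cite{Toth} proved $h_2(N)\ge Ne^{\Omega(\sqrt{\log N})}$, and
$h_d(N)=O(N^{d-\varepsilon})$ for some $\varepsilon=\varepsilon(d)>0$
by~\cite{ABFK}.
\end{proof}

Any better bound for halving hyperplanes can be substituted in
Theorem~\ref{thm:upper}. Recent preprints give $O(N^{4/3-\varepsilon})$ in
the plane~\cite{Plane}, $O(N^{5/2-\varepsilon})$ for $d=3$~\cite{Space}, and
$O(N^{d-1/d})$ for $d\ge4$~\cite{Selection}. For $d\ge3$ we do not know
whether $\mathcal E_d(N)$ has the order of $h_d(N)$. Already the lower bound,
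which counts only partitions, exceeds the total running time $O(N^{d-1})$ of
the exact algorithm of~\cite{LMS}.

\end{document}
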